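# A Linear-Time Approximation Scheme for the LTS Estimator on Well-Conditioned Point Sets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least trimmed squares (LTS) estimator fits a hyperplane to $n$ points in $\mathbb{R}^d$ by minimizing the root mean square of the $h$ smallest absolute residuals. Suppose that $d$ is fixed and $h$ is a constant fraction of $n$. Mount, Netanyahu, Piatko, Wu and Silverman measured the numerical condition of the inliers by two parameters $\gamma$ and $\lambda$, and gave a randomized linear-time algorithm with approximation factor $1+\sqrt2\,\gamma\lambda$.

We prove two results. The first is a deterministic algorithm that, for fixed $\varepsilon>0$ and a given $\gamma\lambda\le n^{O(1)}$, achieves the factor $1+\varepsilon$ in time $O(n+(\gamma\lambda)^{d-1}\log^{d+2}n)$. This is linear until $\gamma\lambda$ nearly reaches $n^{1/(d-1)}$. The algorithm needs only a weaker, affine-invariant hypothesis on the inliers. The second is that, under the Strong Exponential Time Hypothesis, the exponent $d-1$ cannot be lowered for any constant approximation factor. This holds for $d\ge3$, with a constant fraction of points trimmed and inputs that need not be in general position.

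**Keywords:** Robust estimation, least trimmed squares, approximation algorithms, range counting, conditional lower bounds

## 1 Introduction

Let $P$ consist of $n$ points $p_j=(x_j,y_j)\in\mathbb{R}^d$, where $x_j\in\mathbb{R}^{d-1}$ holds the independent variables and $y_j$ is the response. We allow repeated points and identify points with their indices. A nonvertical hyperplane is given by a vector $\beta\in\mathbb{R}^d$. Its $j$th *residual* is $r_j(\beta)=y_j-\langle\beta,\bar x_j\rangle$, where $\bar x_j=(x_j,1)$.

A single bad observation can ruin a least squares fit. Rousseeuw's *least trimmed squares* estimator [16] avoids this by charging a hyperplane only for the $h$ points that it fits best. For an $h$-element set $H\subseteq P$ and numbers $a_j$, write $\operatorname{rms}_H(a)=(\frac1h\sum_{j\in H}a_j^2)^{1/2}$. The *LTS cost* of $\beta$ and the optimal cost are

$$\Delta_\beta(P,h)=\min_{|H|=h}\operatorname{rms}_H(r(\beta)),\qquad \Delta(P,h)=\min_\beta\Delta_\beta(P,h).$$

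Let $\beta_H$ be a least squares fit to $H$, and let $\Delta(H)=\operatorname{rms}_H(r(\beta_H))$. Then $\Delta(P,h)=\min_H\Delta(H)$, and we call a minimizing $H$ an *inlier set*. A hyperplane has *approximation factor* $A$ if its cost is at most $A\,\Delta(P,h)$. This normalization is the one used in the proof of Theorem 1 of [15]. For sums of squares, all factors should be squared.

Hössjer [8] solved the planar problem in $O(n^2\log n)$ time. In fixed dimension, Mount *et al.* [14] gave an exact $O(n^{d+1})$-time algorithm and an approximation algorithm taking roughly $O(n^d/h)$ time. They also gave evidence, based on affine degeneracy testing, that about $n^{d-1}$ time is needed even for approximation. Recently, Meng, Gómez and Mazumder [13] gave a branch-and-bound method with $O(n^{d+1})$ nodes for a penalized variant.

Other methods change the guarantee. Uniform subsampling incurs an error in the number of trimmed points [14]. The coresets of Ding and Wang [5] have additive error near a given fit and retain more than $n-h$ points. Work in high-dimensional robust statistics, such as [10], bounds prediction error under distributional assumptions.

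In practice one uses Fast-LTS [17]. It starts from *elemental fits*, which are hyperplanes through $d$ data points. To explain its success, Mount *et al.* [15] introduced $(\gamma,\lambda)$-well conditioned point sets, defined in Section 2. Their Theorem 1 states that, for such a set and $h=\lceil qn\rceil$, the best of $O(\ln(1/\delta)/q^d)$ random elemental fits has factor $1+\sqrt2\,\gamma\lambda$ with probability at least $1-\delta$. This is the closest earlier result. It leaves open whether the error of a linear-time algorithm must grow with the condition.

We show that it need not, up to a sharp exponent. Throughout, $d\ge2$ and $q>0$ are fixed. In Sections 2–4 we give a deterministic $O(n)$-time algorithm that, for fixed $\varepsilon>0$ and polynomially bounded $\gamma\lambda$, has factor

$$(1+\varepsilon)\max\left(1,\ \frac{\gamma\lambda\,\log^4 n}{n^{1/(d-1)}}\right).$$

This is one point on a trade-off between time and accuracy (Theorem 1). In Section 5 we show that, for $d\ge3$ and $q<1$, the exponent of this trade-off is optimal under the Strong Exponential Time Hypothesis, for running times between $n$ and $n^{d-1}$ (Theorem 2).

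Our model is the real RAM with constant-time $\lfloor x\rfloor$ and $\lfloor\log_2x\rfloor$. Suppose that the coordinates and the parameters $K$, $M$ and $1/\varepsilon$ below are $O(\log n)$-bit integers. If we work with squared costs, every number formed is then a rational of $O(\log n)$ bits, so the bounds also hold on a word RAM.

## 2 Numerical Condition and Elemental Sets

Put $m=d-1$. For a $d$-element set $E\subseteq P$, let $X_E$ be the matrix with columns $\bar x_j$, $j\in E$. Let $\operatorname{cond}(X_E)=\|X_E\|\,\|X_E^{-1}\|$ in the Frobenius norm, with value $\infty$ if $X_E$ is singular. Following [15], $P$ is *$(\gamma,\lambda)$-well conditioned* if its inlier set $H$ satisfies

$$\text{(i)}\ \operatorname*{med}_{E\subseteq H,\ |E|=d}\operatorname{cond}(X_E)\le\gamma,\qquad \text{(ii)}\ \frac1h\sum_{j\in H}\|\bar x_j\|^2\le\lambda^2\operatorname*{med}_{j\in H}\|\bar x_j\|^2 .$$

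These parameters depend on the coordinate system, although the LTS problem does not. We use instead a finite-set version of the small-ball condition of Koltchinskii and Mendelson [11]. Call an $h$-element set $H$ *$(\kappa,\rho)$-spread* if, for every affine function $f\not\equiv0$ on $\mathbb{R}^m$, at least $\rho h$ indices $j\in H$ satisfy

$$|f(x_j)|\ \ge\ \operatorname{rms}_H(f)/\kappa\ >\ 0 .$$

This property is invariant under invertible affine maps of the independent variables. Taking $f$ constant shows that $\kappa\ge1$.

**Lemma 1** *If $P$ is $(\gamma,\lambda)$-well conditioned, then its inlier set is $(\sqrt d\,\gamma\lambda,\ 1/(4d))$-spread.*

**Proof**: We may write $f(x)=\langle a,\bar x\rangle$ for a unit row vector $a$. Let $\nu^2\ge1$ be the median in (ii). By Cauchy–Schwarz, $\operatorname{rms}_H(f)\le\lambda\nu$.

Choose a uniformly random $d$-subset $E\subseteq H$. With probability at least $1/2$ we have $\operatorname{cond}(X_E)\le\gamma$. With probability at most $2^{-d}\le1/4$, every column of $X_E$ is shorter than $\nu$. So, with probability at least $1/4$,

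$$1\le\|aX_E\|\,\|X_E^{-1}\|\le\|aX_E\|\,\gamma/\nu .$$

In that event some $j\in E$ has $|f(x_j)|\ge\nu/(\sqrt d\,\gamma)$. By the union bound, at least $h/(4d)$ points of $H$ have this property. □

There is no converse. Shrinking all $x_j$ toward the origin preserves spread but makes $\gamma$ arbitrarily large.

Our main result competes with every spread subset, whether or not it is optimal. The parameter $K$ is a work budget, and $M$ is a crude upper bound on $\kappa$.

**Theorem 1** *Fix $d\ge2$ and $q,\rho\in(0,1]$. Given $n$ points $P$ in $\mathbb{R}^d$, an integer $h$ with $qn\le h\le n$, and parameters $1\le K\le M$ and $0<\varepsilon\le1$, let*

$$T=n+K^{d-1}\,\varepsilon^{-(d+1)}\log^{d+2}(2nM/\varepsilon).$$

*(a) A deterministic $O(T)$-time algorithm computes a hyperplane $\beta$ such that*

$$\Delta_\beta(P,h)\ \le\ (1+\varepsilon)\max(1,\kappa/K)\,\Delta(H)\tag{1}$$

*for every $h$-element set $H\subseteq P$ that is $(\kappa,\rho)$-spread with $\kappa\le M$.*

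*(b) For any one such $H$ and $0<\delta\le1/2$, inequality (1) can be achieved with probability at least $1-\delta$ by processing $O(\ln(1/\delta)/q^d)$ random elemental sets in $O(T)$ time each. Here the implied constants do not depend on $q$.*

For a well conditioned set, taking $\rho=1/(4d)$ and $K=M=\sqrt d\,\gamma\lambda$ gives the factor $1+\varepsilon$. We may also fix the budget without knowing the condition.

**Corollary 1** *Fix $d\ge2$, $q,\varepsilon\in(0,1]$ and $c>0$, and let $h=\lceil qn\rceil$. A deterministic $O(n)$-time algorithm, which is not told $\gamma$ or $\lambda$, has factor $(1+\varepsilon)\max(1,\ \gamma\lambda\,n^{-1/(d-1)}\log^4n)$ on every $(\gamma,\lambda)$-well conditioned set with $\gamma\lambda\le n^c$.*

**Proof**: Apply Lemma 1 and Theorem 1(a) with $K=\sqrt d\max(1,n^{1/(d-1)}/\log^4n)$ and $M=\max(K,\sqrt d\,n^c)$. Since $4(d-1)\ge d+2$, we have $T=O(n)$. □

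Random elemental fits alone cannot achieve this. Take $h=n$, place $n-1$ points evenly on $[0,1]\times\{0\}$, and add the point $(t\sqrt n,t\sqrt n)$ with $t\ge1$. Then $\gamma=O(1)$, $\lambda=O(t)$, and the line $y=x$ has cost at most $1$. Yet all but a $2/n$ fraction of the elemental fits have cost $t$.

We therefore use an elemental set as a coordinate system in which to search. Let $c_0=\lceil\sqrt{2/\rho}\,\rceil$. Say that a $d$-element set $E\subseteq P$ is *$\kappa$-good for $H$* if the following hold:

- The points $x_i$, $i\in E$, are affinely independent.
- We have $|r_i(\beta_H)|\le c_0\Delta(H)$ for all $i\in E$.
- The barycentric coordinate functions $\phi_1,\dots,\phi_d$ of the simplex $\{x_i:i\in E\}$ all satisfy $\operatorname{rms}_H(\phi_k)\le\kappa$.

Theorem 1 rests on two lemmas.

**Lemma 2** *(a) In deterministic $O(n)$ time one can list $O(1)$ sets such that every $(\kappa,\rho)$-spread $H$ has a $\kappa$-good set in the list. (b) For any one such $H$, $d$ independent uniform points of $P$ form a $\kappa$-good set with probability at least $cq^d$, where $c>0$ depends only on $d$ and $\rho$.*

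**Lemma 3** *Given a $d$-element set $E$ whose $x_i$ are affinely independent, one can compute in $O(T)$ time a hyperplane that satisfies (1) whenever $E$ is $\kappa$-good for $H$ and $1\le\kappa\le M$.*

To deduce the theorem, apply Lemma 3 to each listed set, or to $\lceil\ln(1/\delta)/(cq^d)\rceil$ random sets, skipping dependent ones. Evaluate each result by linear-time selection and return the best. (If there is none, return any hyperplane.) In the random case, the failure probability is at most $(1-cq^d)^{\ln(1/\delta)/(cq^d)}\le\delta$.

We prove Lemma 3 in Sections 3 and 4, and Lemma 2 now. Call an intersection of at most three closed halfspaces a *range*. An *$\alpha$-net* of a finite multiset is a subset meeting every range that contains at least an $\alpha$ fraction of it. We need two standard facts, for fixed $d$ and $\alpha>0$:

- A suitable constant number of independent uniform samples form an $\alpha$-net with probability at least $1/2$ [7].
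- An $\alpha$-net of constant size can be found deterministically in linear time [3].

The maximum-volume step below is the classical construction of a barycentric spanner (see [1]).

**Proof of Lemma 2**: Suppose that $\mathcal N\subseteq P$ meets every range containing at least $\rho h/4$ points of $H$. We claim that $\mathcal N$ contains a $\kappa$-good set.

Call $p_j$ *close* if $|r_j(\beta_H)|\le c_0\Delta(H)$, and let $G$ be the set of close points of $\mathcal N$. By Markov's inequality, at most $\rho h/2$ points of $H$ are not close. Hence, for every affine $f\not\equiv0$, there is a sign for which at least $\rho h/4$ close points of $H$ satisfy $\pm f(x_j)\ge\operatorname{rms}_H(f)/\kappa$. These conditions define a range, so

$$\max_{j\in G}|f(x_j)|\ \ge\ \operatorname{rms}_H(f)/\kappa\ >\ 0.\tag{2}$$

In particular, the $x_j$ with $j\in G$ affinely span $\mathbb{R}^m$. Choose $E\subseteq G$ whose simplex has maximum volume. By Cramer's rule, $|\phi_k(x_j)|$ is the factor by which this volume changes when $x_j$ replaces the $k$th vertex. It is therefore at most $1$ for $j\in G$. Taking $f=\phi_k$ in (2) proves the claim.

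For (a), list all $d$-subsets of a constant-size $(\rho q/4)$-net of $P$.

For (b), a constant number $t$ of independent samples from $H$ form a $(\rho/4)$-net of $H$ with probability at least $1/2$. By the claim, symmetry and the union bound, $d$ independent samples from $H$ are $\kappa$-good with probability at least $1/(2\binom td)$. Finally, $d$ samples from $P$ all lie in $H$ with probability at least $q^d$, and conditioned on this they are independent and uniform in $H$. □

## 3 The Approximation Algorithm

In this section we prove Lemma 3. Relative to a good set, the coefficients of $\beta_H$ are $O(\Delta(H))$, so a grid with about $K^{d-1}$ points contains an accurate fit. Evaluating each grid point directly would take about $nK^{d-1}$ time. We instead compute an upper bound on each cost, which is nearly tight at the grid point next to $\beta_H$.

It suffices to prove (1) with $1+O(\varepsilon)$ in place of $1+\varepsilon$, since we may first divide $\varepsilon$ by a constant. We may also assume that $\varepsilon\le1/16$ is a power of $1/4$. All implied constants in Sections 3 and 4 depend only on $d$ and $\rho$.

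**Changing coordinates.** Let $\beta_E$ be the hyperplane through $E$, and set

$$u_j=(\phi_1(x_j),\dots,\phi_m(x_j)),\qquad e_j=r_j(\beta_E).$$

Hyperplanes correspond bijectively to pairs $(s,b)\in\mathbb{R}^m\times\mathbb{R}$, with residuals

$$r_j(s,b)=e_j-\langle s,u_j\rangle-b .$$

At the points of $E$, the residuals are $-s_1-b,\dots,-s_m-b$ and $-b$.

Compute $U=\Delta_{\beta_E}(P,h)$, and return $\beta_E$ if $U=0$. Otherwise rescale the responses by a power of two so that $1/2<U\le1$.

**Removing remote points.** Let $c_1=2c_0d$. Let $Z$ be the least power of two that is at least $2c_1nM/\varepsilon$, and let $L=\log_2Z$. Define

$$Q=\{j:\ \|u_j\|_\infty\le Z\text{ and }|e_j|\le Z\}.$$

If $|Q|<h$, return $\beta_E$.

**Upper bounds.** A *query* is a triple $(s,b,R)$ with $1/Z\le R\le Z$, $\|s\|_\infty\le R$ and $|b|\le R$. The following lemma is proved in Section 4.

**Lemma 4** *After $O(n+K^m\varepsilon^{-d}L^{d+2})$ preprocessing time, any query can be answered in $O(\varepsilon^{-2}L^3)$ time with a number $\Phi\ge\Delta_{(s,b)}(P,h)$ such that, for every $h$-element set $H\subseteq Q$,*

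$$\Phi\le(1+O(\varepsilon))\operatorname{rms}_H(r(s,b))+O(\varepsilon R)\left(1+\frac{\operatorname{rms}_H(\|u\|_\infty)}K\right).$$

**The complete algorithm.** For each power of two $R\in[1/Z,Z]$, make all queries with

$$s\in(\sqrt\varepsilon R/K)\,\mathbb{Z}^m,\qquad b\in\sqrt\varepsilon R\,\mathbb{Z}.$$

Take the hyperplane with the least $\Phi$, compare its exact cost with $U$, and return the better of it and $\beta_E$.

There are $O(LK^m\varepsilon^{-d/2})$ queries, which take $O(K^m\varepsilon^{-d/2-2}L^4)$ time in all. Since $d\ge2$, the total time is $O(T)$.

**Correctness.** Let $E$ be $\kappa$-good for $H$, with $1\le\kappa\le M$. Write $\Delta^*=\Delta(H)$ and $\mu=\max(1,\kappa/K)$, and let $(s^*,b^*)$ represent $\beta_H$. If $\Delta^*\ge U$, then $\beta_E$ already satisfies (1). So assume that $\Delta^*<U\le1$.

The bounds on the residuals at $E$ give $|b^*|\le c_0\Delta^*$ and $\|s^*\|_\infty\le2c_0\Delta^*$. Each coordinate of $u$ has root mean square at most $\kappa$ on $H$. By the triangle inequality,

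$$\tfrac12<U\le\operatorname{rms}_H(e)\le(1+c_0+2c_0m\kappa)\Delta^*\le c_1\kappa\Delta^*.$$

Thus $\Delta^*\ge1/Z$. Also, every $j\in H$ has $|e_j|\le\sqrt h\,c_1M\le Z$ and $\|u_j\|_\infty\le\sqrt h\,M\le Z$, so $H\subseteq Q$.

Let $R$ be the power of two with $2c_0\Delta^*\le R<4c_0\Delta^*$. It lies in $[1/Z,Z]$. Round $(s^*,b^*)$ toward zero onto the grid for this $R$. The result $(s,b)$ is queried, and the differences $f_j=\langle s-s^*,u_j\rangle+b-b^*$ satisfy

$$\operatorname{rms}_H(f)\le\sqrt\varepsilon R\,(m\kappa/K+1)=O(\sqrt\varepsilon\,\mu\Delta^*).$$

Least squares residuals on $H$ are orthogonal to every affine function of the independent variables. Hence

$$\operatorname{rms}_H(r(s,b))^2=(\Delta^*)^2+\operatorname{rms}_H(f)^2\le(1+O(\varepsilon))(\mu\Delta^*)^2 .$$

Since $\operatorname{rms}_H(\|u\|_\infty)\le m\kappa$, Lemma 4 gives $\Phi\le(1+O(\varepsilon))\mu\Delta^*$ for this query. The cost of the output is at most the least $\Phi$ found. This proves Lemma 3.

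## 4 Computing Upper Bounds

We now prove Lemma 4. The tool is approximate halfspace counting with absolute error, as studied by da Fonseca and Mount [6]. The next lemma is essentially known, and its recursion is that of fast approximate Radon transforms [2]. We include a proof of the form that we need.

**Lemma 5** *Given $n'$ points $z_j\in[-1,1]^m$ and $0<\eta\le1/2$, a structure with the following property can be built in $O(n'+\eta^{-m}\log^{m+1}(1/\eta))$ time. For each nonzero $a\in\mathbb{R}^m$ there are numbers $\psi_j(a)$ with*

$$|\psi_j(a)-\langle a,z_j\rangle|\le\eta\|a\|_\infty,$$

*and, given $a$ and an interval $I$, the number of $j$ with $\psi_j(a)\in I$ is returned in $O(1)$ time.*

**Proof**: Build one structure for each possible position of the coordinate of $a$ with the largest absolute value. After permuting and scaling, we may assume that $a=(a',1)$ with $a'\in[-1,1]^{m-1}$. Put $J=\lceil\log_2(2m/\eta)\rceil$ and $\xi=\eta/(2m(J+1))$. Subdivide $[-1,1]^{m-1}$ by a complete quadtree of depth $J$, which is a path if $m=1$. A cell at level $l$ has half-width $2^{-l}$.

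In a level-$l$ cell with center $c$, represent each point by a function $a'\mapsto g+\langle a'-c,z\rangle$, where

$$g\in\xi\mathbb{Z},\qquad z\in2^l\xi\,\mathbb{Z}^{m-1}\cap[-1,1]^{m-1}.$$

To obtain it, expand the parent's function about $c$ and round the coefficients toward zero. At the root, start from the exact function $\langle a,z_j\rangle$.

One rounding changes the function on the cell by at most $\xi+(m-1)2^{-l}2^l\xi=m\xi$. The accumulated error is thus at most $\eta/2$, and in particular $|g|\le m+1$. Define $\psi_j(a)$ to be the coefficient $g$ of point $j$ in the leaf containing $a'$. Dropping the linear term adds an error of at most $m2^{-J}\le\eta/2$.

Each cell stores only an array giving the multiplicity of each pair $(g,z)$. A child's array is computed by scanning its parent's. Since $2^J\xi\le1$, an array at level $l$ has $O(\xi^{-1}(2^l\xi)^{-(m-1)})$ entries. That level has $2^{l(m-1)}$ cells, so the total time is $O(n'+J\xi^{-m})$. Prefix sums over $g$ at the leaves answer interval queries in constant time. □

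Applying this lemma directly in $\mathbb{R}^d$ would lose a factor of $K$, and one remote outlier would spoil the precision for all other points. We avoid both problems by dividing each point by $\|u_j\|_\infty$. This removes a dimension and makes the error at each point proportional to its own size.

**Proof of Lemma 4**: Put $\eta=\varepsilon/K$. Call $2^i(1+l\varepsilon)$ a *grid number* if $i$ and $l$ are integers with $0\le l<1/\varepsilon$. Consecutive grid numbers have ratio at most $1+\varepsilon$.

*Preprocessing.* For $j\in Q$, let $u_j'=u_j$ if $\|u_j\|_\infty\ge\varepsilon$, and let $u_j'=(\varepsilon,0,\dots,0)$ otherwise. Define

$$w_j=\|u_j'\|_\infty,\qquad v_j=u_j'/w_j,\qquad t_j=e_j/w_j .$$

Partition $Q$ into classes according to the following data:

- the largest grid number $\omega\le w_j$;
- the first index $k$ with $|v_{j,k}|=1$, and the sign of $v_{j,k}$;
- the least power of two $Y\ge\max(|t_j|,1/Z)$.

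Since $1/Z\le w_j\le Z$ and $|t_j|\le Z^2$, there are $O(\varepsilon^{-1}L^2)$ classes. Within a class, form $z_j\in[-1,1]^m$ by deleting the $k$th coordinate of $v_j$ and appending $t_j/Y$. Apply Lemma 5 to each class. As $\log_2(1/\eta)\le L$, the total time is

$$O(n+\varepsilon^{-1}L^2\eta^{-m}L^{m+1})=O(n+K^m\varepsilon^{-d}L^{d+2}).$$

*Approximate residuals.* Fix a query and a class. Write $r_j=r_j(s,b)$ and $g_j=t_j-\langle s,v_j\rangle$. Because $\|u_j-u_j'\|_1\le d\varepsilon$,

$$|(w_jg_j-b)-r_j|\le d\varepsilon R.\tag{3}$$

Form $a$ by deleting the $k$th coordinate of $-s$ and appending $Y$. Then $g_j=\langle a,z_j\rangle-s_kv_{j,k}$, and the last term is constant on the class. Either $Y=1/Z\le R$ or $Y<2|t_j|$. Moreover $|t_j|\le|g_j|+mR$. So $\|a\|_\infty\le2(dR+|g_j|)$ for every $j$ in the class.

Define $\tilde g_j=\psi_j(a)-s_kv_{j,k}$ and $\tilde r_j=\omega\tilde g_j-b$. Using $\eta\le\varepsilon$ and $0\le w_j-\omega\le\varepsilon w_j$, we obtain

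$$|\omega\tilde g_j-w_jg_j|\le2\eta\omega(dR+|g_j|)+\varepsilon w_j|g_j|\le2d\eta R\omega+3\varepsilon w_j|g_j|.$$

By (3), $w_j|g_j|\le|r_j|+R+d\varepsilon R$. Combining these bounds with (3), and noting that $3+3d\varepsilon+d\le3d$, gives

$$|\tilde r_j-r_j|\le3\varepsilon|r_j|+D_\omega,\qquad\text{where }D_\omega=3d\varepsilon R\,(1+\omega/K).$$

Consequently the numbers $\hat r_j=(|\tilde r_j|+D_\omega)/(1-3\varepsilon)$ satisfy

$$|r_j|\ \le\ \hat r_j\ \le\ \frac{(1+3\varepsilon)|r_j|+2D_\omega}{1-3\varepsilon}.\tag{4}$$

*Answering the query.* Let $\Phi$ be the root mean square of the $h$ smallest values $\hat r_j$, $j\in Q$, after each has been rounded up to a grid number. The left side of (4) gives $\Phi\ge\Delta_{(s,b)}(P,h)$. For every $h$-element set $H\subseteq Q$ we have $\Phi\le(1+\varepsilon)\operatorname{rms}_H(\hat r)$. The stated upper bound now follows from (4), the inequality $\omega\le1+\|u_j\|_\infty$, and the triangle inequality.

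To compute $\Phi$, note that every $\hat r_j$ lies between $Z^{-2}$ and $O(Z^2)$. This range contains $O(L/\varepsilon)$ grid numbers $\tau$. Within a class, the condition $\hat r_j\le\tau$ says that $\psi_j(a)$ lies in a known, possibly empty, interval. One counting query for each class and each $\tau$ therefore yields the histogram of the rounded values, and hence $\Phi$. This takes $O(\varepsilon^{-2}L^3)$ time. □

The proof of Theorem 1 is now complete.

## 5 A Matching Lower Bound

We use the Strong Exponential Time Hypothesis (SETH) [9] in its randomized form. It asserts that there is no $\theta<1$ such that, for every $k$, satisfiability of $k$-CNF formulas on $V$ variables can be decided with bounded error in time $O(2^{\theta V})$.

**Theorem 2** *Assume SETH. Fix $d\ge3$ and rationals $q$ and $\sigma$ with $0<q<1$ and $1/(d-1)<\sigma\le1$. Let $A=A(n)$ be a positive integer, polynomially bounded and computable in $O(n)$ time. There is a constant $\gamma_0$, depending only on $d$, such that the following holds for every $\zeta>0$. No word-RAM algorithm running in time $O(n^{\sigma(d-1)-\zeta})$ achieves factor $A$, with probability at least $2/3$, on all $(\gamma_0,An^\sigma)$-well conditioned inputs with $h=\lceil qn\rceil$. The inputs have $O(\log n)$-bit integer coordinates and need not be in general position.*

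For $A\ge2$, Theorem 1 achieves factor $A$ on these inputs in time $O(n^{\sigma(d-1)}\log^{d+2}n)$. Indeed, take $\varepsilon=1$, $K=\lceil2\sqrt d\,\gamma_0n^\sigma\rceil$ and $M=AK$. So the exponents match. Letting $\sigma$ approach $1/(d-1)$ shows that the threshold exponent in Corollary 1 is also optimal.

The reduction stores a truth assignment in the residues of the slopes modulo small primes. Encoding assignments by residues goes back to Stockmeyer and Meyer [18]. Chinese remaindering is also used in SETH reductions to low-dimensional geometric problems [4]. That leverage points can control a fit is classical [12].

**Proof**: Apart from $m=d-1$ and the symbols of the theorem, notation is local to this proof. Take a $k$-CNF formula on $V$ variables without repeated clauses. Let $S$ be a constant integer, chosen below, and let $V$ be sufficiently large.

*Encoding assignments.* Split the variables into blocks $(i,l)$, for $1\le i\le m$ and $1\le l\le S$, each of size at most $B=\lceil V/(mS)\rceil$. Assign distinct primes $p_{i,l}\in(2^B,2^{B+1})$ to the blocks. They exist by the prime number theorem and can be found by sieving. Put

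$$N=2^{(B+1)S}=\Theta(2^{V/m}),\qquad D=2^{(B+1)k}=N^{k/S}.$$

A vector $s\in\mathbb{Z}^m$ encodes the assignment that gives block $(i,l)$ the low-order bits of $s_i\bmod p_{i,l}$. By the Chinese remainder theorem, every assignment is encoded by some $s\in\{0,\dots,N-1\}^m$.

A *test* is a pair $(a,I)$ with $a\in\mathbb{Z}^m$ and $I\subseteq\mathbb{Z}$. The vector $s$ *passes* it if $\langle a,s\rangle\in I$. For each coordinate, create a test whose vector is the corresponding unit vector and whose set is $\{0,\dots,N-1\}$.

Next consider a clause. It meets at most $k$ blocks, whose primes have product at most $D$. By Chinese remaindering, choose $a\in\{0,\dots,D-1\}^m$ such that, for each of these blocks $(i,l)$,

$$a_i\equiv1,\qquad a_{i'}\equiv0\ \ (i'\ne i)\pmod{p_{i,l}}.$$

Then $\langle a,s\rangle\equiv s_i\pmod{p_{i,l}}$ for each of them. So the single integer $\langle a,s\rangle$ determines whether the clause is satisfied. Create the test $(a,I)$, where $I$ consists of the integers in $[0,mDN]$ whose residues satisfy the clause.

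Let $g=V^{O(1)}$ be the number of tests. If the formula is satisfiable, some $s\in\{0,\dots,N-1\}^m$ passes them all. Conversely, any integer vector passing the clause tests encodes a satisfying assignment.

*The point set.* Let $n=\lceil(ND^3)^{1/\sigma}\rceil$ and $h=\lceil qn\rceil$. Since $D=2^{\Omega(V)}$, the sets $I$ have total size at most $g(mDN+1)=o(n)$. Add the integers $N,N+1,\dots$ to the set of the first coordinate test until the total size is exactly $n-h+g$. This is possible because $q<1$. Define

$$C=m(4d^2)^m,\qquad \Gamma=AC\lceil\sqrt h\,\rceil,\qquad W=10mD\Gamma .$$

The set $P$ has two parts:

- There are $h-g$ *core points* with $y=0$, divided as evenly as possible among the *sites* $x=(l,l^2,\dots,l^m)$, $0\le l<4d^2$.
- For each test $(a,I)$ and each $t\in I$, there is a *test point* $(WNa,\,Wt)$.

Write a hyperplane as $y=\langle s/N,x\rangle+b$ with $s\in\mathbb{R}^m$. Its residual at a test point is $W(t-\langle a,s\rangle)-b$.

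Suppose that the formula is satisfiable. Take a passing vector $s\in\{0,\dots,N-1\}^m$ and $b=0$. One point of each test is fitted exactly, and all core residuals are at most $C$ in absolute value. Hence $\Delta(P,h)\le C$.

*Decoding.* Suppose that a hyperplane has root mean square residual at most $AC$ on an $h$-element set $H$. Each residual on $H$ is then at most $\Gamma$ in absolute value. Residuals of two points from the same test differ by at least $W>2\Gamma$, so $H$ contains at most one point per test. As $|H|=h$, it consists of all core points and exactly one point from each test.

A core point at the origin gives $|b|\le\Gamma$. So each test has a value $t\in I$ with

$$|t-\langle a,s\rangle|\le2\Gamma/W=1/(5mD).$$

By the coordinate tests, the nearest integer vector $s'$ to $s$ satisfies $\|s-s'\|_\infty\le1/(5mD)$. Since $\|a\|_1\le mD$, each test has $|t-\langle a,s'\rangle|<1$. Both numbers are integers, so they are equal. Thus $s'$ encodes a satisfying assignment.

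*Conditioning.* Suppose again that the formula is satisfiable. By the decoding step, every inlier set $H$ consists of the core and one point from each test.

A random $d$-subset of $H$ contains a test point with probability $o(1)$. It contains two core points at the same site with probability at most $\binom d2/(4d^2)+o(1)\le1/8+o(1)$. Otherwise its matrix is, up to the order of its rows, one of finitely many nonsingular Vandermonde matrices determined by $d$. Condition (i) therefore holds with a constant $\gamma_0$.

The median in (ii) is at least $1$, and for large $V$,

$$\frac1h\sum_{j\in H}\|\bar x_j\|^2\le1+C^2+\frac{g(WNmD)^2}{h}=O(gA^2N^2D^4)\le(AND^3)^2\le(An^\sigma)^2 .$$

So $P$ is $(\gamma_0,An^\sigma)$-well conditioned.

*Running time.* Run the supposed algorithm on $P$, stopping it at its time bound. Round $N$ times the returned slope vector, and accept if the result encodes a satisfying assignment. An unsatisfiable formula is never accepted. For a satisfiable one, the output has cost at most $AC$ with probability at least $2/3$, and we then accept.

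Let $\theta=\max(1,\sigma m-\zeta)/(\sigma m)$. This number is less than $1$ and does not depend on $k$. Including the construction of $P$, the time is

$$n^{\theta\sigma m}\,V^{O(1)}=2^{\theta(1+3k/S)V}\,V^{O(1)}.$$

Choosing $S$ so that $\theta(1+3k/S)<(1+\theta)/2$ contradicts SETH. □

## 6 Concluding Remarks

In fixed dimension $d\ge3$ and with $0<q<1$ fixed, the time needed to achieve a factor $A\ge2$ is governed by the ratio $\gamma\lambda/A$. When $\gamma\lambda$ is polynomially bounded and this ratio is at most $n$, the time is $n+(\gamma\lambda/A)^{d-1}$ up to a factor $n^{o(1)}$, with the lower bound assuming SETH.

We have not shown that the dependence on $\varepsilon$ in Theorem 1 is optimal. The constants grow rapidly with $d$, and the algorithm has not been implemented. Like Theorem 1 of [15], our guarantee rests on a promise about the inliers, which the algorithm does not verify. Certifying the accuracy of the output within a similar time bound remains open.

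## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74:97–114, 2008.

[2] M. L. Brady. A fast discrete approximation algorithm for the Radon transform. *SIAM J. Comput.*, 27:107–119, 1998.

[3] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 21:579–597, 1996.

[4] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16, 2020.

[5] H. Ding and Z. Wang. Layered sampling for robust optimization problems. arXiv:2002.11904, 2020.

[6] G. D. da Fonseca and D. M. Mount. Approximate range searching: The absolute model. *Comput. Geom.*, 43:434–444, 2010.

[7] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

[8] O. Hössjer. Exact computation of the least trimmed squares estimate in simple linear regression. *Comput. Statist. Data Anal.*, 19:265–282, 1995.

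[9] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62:367–375, 2001.

[10] A. Klivans, P. K. Kothari, and R. Meka. Efficient algorithms for outlier-robust regression. arXiv:1803.03241, 2018.

[11] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015:12991–13008, 2015.

[12] R. A. Maronna, R. D. Martin, and V. J. Yohai. *Robust Statistics: Theory and Methods*. Wiley, 2006.

[13] X. Meng, A. Gómez, and R. Mazumder. Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584, 2026.

[14] D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. On the least trimmed squares estimator. *Algorithmica*, 69:148–183, 2014.

[15] D. M. Mount, N. S. Netanyahu, C. D. Piatko, A. Y. Wu, and R. Silverman. A practical approximation algorithm for the LTS estimator. *Comput. Statist. Data Anal.*, 99:148–170, 2016. Statements are cited from the draft of July 12, 2013.

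[16] P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 79:871–880, 1984.

[17] P. J. Rousseeuw and K. Van Driessen. Computing LTS regression for large data sets. *Data Min. Knowl. Discov.*, 12:29–45, 2006.

[18] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proc. 5th ACM Sympos. Theory Comput.*, pages 1–9, 1973.
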